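# Imitating the Winner: An Exact Elo Law for Success Conditioning in Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Success conditioning retrains a policy on its own successful trajectories. Russo (2026) showed that one such update is safe but may hardly move, and left open whether iteration can stall. We study the iteration in self-play, where each side of a game imitates its wins, and find that its small-step limit obeys an exact law. In every finite win–lose game of perfect information without chance moves, and from every fully mixed initial policy, the checkpoint at time $t$ is rated exactly $(t-u)/2$ above the checkpoint at time $u$ on the natural Elo scale. The self-play win rate determines the whole table of results between checkpoints, and we characterize all tables that can occur. Full-size steps can destroy the law in two rounds. A corrected success label allows steps of constant size: after $k$ rounds the initial policy is beaten, in one of the two seats, with probability $1-e^{-\Omega(k)}$. Success conditioning directly against the initial policy is exponentially slower, with worst-case loss probability $(1+o(1))\log k/k$. Neither rate depends on the length of the game or on the initial policy.

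## 1. Introduction

We consider a simple way of learning a game: let a policy play itself, and train each side to repeat the moves it made when it won. This is success conditioning, with the opponent in the role of the environment.

Russo (2026) identified the optimization problem behind one step of success conditioning. The gain at a state equals its *action-influence*, which measures how much the action drawn there matters to the outcome. When outcomes are mostly luck, little is learned. Iteration does converge in a fixed environment (Štrupl et al., 2022; Brun and Sun, 2026), but the known rates deteriorate when good actions are initially rare.

Self-play appears harder to analyze. The environment changes every round, so beating the previous checkpoint need not mean beating earlier ones. Progress is usually reported as an Elo rating (Silver et al., 2017), which presumes that one number per policy explains all pairwise results. Board games contain long cycles of strategies (Czarnecki et al., 2020), so this presumption fails for general populations. Explanations of self-play have nevertheless adopted it as a model (Balduzzi et al., 2019). We ask: *does imitating the winner make steady progress, and can that progress be measured by a rating?*

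### 1.1 Our Contribution

We prove that the rating model is exact along the training path.

> **The Elo Law.** Let the small-step checkpoints at times $t>u$ play two games, one in each seat. In every win–lose game of perfect information without chance,
> $$\frac{P(\text{the later checkpoint wins both})}{P(\text{the later checkpoint loses both})}=e^{\,t-u}.$$
> Its win probability in each seat is an explicit function of the self-play win rates recorded during training.

> **The Value of Self-Play.** Suppose the goal is to beat the initial policy with probability $1-\varepsilon$ in at least one seat.
> 1. Success conditioning in self-play, with a corrected label, needs $O(\log(1/\varepsilon))$ rounds.
> 2. Success conditioning against the initial policy itself needs $(1+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$ rounds in the worst case, and this many always suffice.
>
> The constants are the same for all games and initial policies.

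One seat is the most that can be promised, since the initial policy may be almost perfect in the other. The closest earlier result is due to Berman, Haitner and Tentes (2018), who showed that some number of rounds depending only on $\varepsilon$ suffices against a frozen opponent. We determine that number asymptotically and show that self-play reduces it exponentially.

**Outline of the paper.** Section 2 defines the updates. Section 3 explains why self-play should not stall and shows how it can cycle. Section 4 contains the Elo law and its consequences. Section 5 treats steps of finite size, Section 6 a frozen opponent, and Section 7 chance moves. Section 8 discusses earlier work. Proofs are in the appendix.

## 2. Game Formulation

A *game* is a finite rooted tree of depth $H$. Each non-terminal state $s$ belongs to Max, written $\sigma(s)=1$, or to Min, written $\sigma(s)=-1$. A trajectory $\tau=(S_1,\dots,S_T)$ runs from the root to a leaf. It pays $R(\tau)\in[0,1]$ to Max and $1-R(\tau)$ to Min. In a *win–lose game*, $R\in\{0,1\}$ and both values occur.

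A policy $\pi(s'\mid s)$ is a distribution over the children of each state, so one policy covers both seats. The **base policy** $\pi_0$ gives every move positive probability. Any policy meets this condition once its unused moves are deleted.

**Imitating the winner.** Fix a step size $h\in(0,1]$ and let $\pi$ play itself. Label the game a success for Max with probability $1-h+hR$, and a success for Min with probability $1-hR$. Condition each side's moves on its own success. If $V_\pi(s)$ is the expected reward of self-play from $s$, Bayes' rule gives

$$
\pi_+(s'\mid s)=\pi(s'\mid s)\times
\begin{cases}
\dfrac{1-h+hV_\pi(s')}{1-h+hV_\pi(s)}, & \sigma(s)=1,\\[2ex]
\dfrac{1-hV_\pi(s')}{1-hV_\pi(s)}, & \sigma(s)=-1.
\end{cases}
\tag{1}
$$

In a win–lose game, each side keeps all its wins and discards a fraction $h$ of its losses. If a denominator vanishes, the policy at that state is left unchanged.

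The factor in (1) is $1+h\sigma(s)(V_\pi(s')-V_\pi(s))+O(h^2)$. Running $\lfloor t/h\rfloor$ rounds and letting $h\to0$ therefore gives the **self-play flow**

$$
\frac{d}{dt}\log\pi_t(s'\mid s)=\sigma(s)\big(V_{\pi_t}(s')-V_{\pi_t}(s)\big).
\tag{2}
$$

This is also natural policy gradient (Kakade, 2001), run by both sides. The right side is smooth and bounded, so the solution exists and stays fully mixed for all time.

### 2.1 Some Notation

- $P_{\pi,\pi'}$ is the law of $\tau$ when Max uses $\pi$ and Min uses $\pi'$. A superscript $s$ means that play starts at $s$.
- $\rho(\pi,\pi')=\mathbb E_{\pi,\pi'}[R]$. Along the flow we abbreviate to $P_{t,u}$, $\mathbb E_{t,u}$ and $\rho(t,u)$.
- $v_t=\rho(t,t)$ is the *self-play curve*.
- A *match* of $\pi$ against $\pi'$ consists of independent games $\tau\sim P_{\pi,\pi'}$ and $\tau'\sim P_{\pi',\pi}$. The *margin* of $\pi$ is $X=R(\tau)-R(\tau')$.
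- In a win–lose match, $\alpha=1-\rho(\pi,\pi')$ and $\beta=\rho(\pi',\pi)$ are the probabilities that $\pi$ loses as Max and as Min.

**Definition 2.1.** In a win–lose game, the rating difference of two fully mixed policies is
$$
\mathrm{Elo}(\pi,\pi')=\frac12\log\frac{P(X=1)}{P(X=-1)}=\frac12\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.
$$

The usual model with a seat advantage $\theta$ is $\operatorname{logit}\rho(\pi,\pi')=r(\pi)-r(\pi')+\theta$. Under it, the definition returns $r(\pi)-r(\pi')$. One unit is about 174 conventional Elo points.

## 3. Action-Influence and the Failure Mode of Self-Play

### 3.1 Influence Is Conserved

Under self-play, $V_\pi(S_i)$ is a martingale ending at $R$. Writing $d_\pi(s)$ for the probability of visiting $s$,
$$
\sum_s d_\pi(s)\operatorname{Var}_{s'\sim\pi(\cdot\mid s)}\big[V_\pi(s')\big]=\operatorname{Var}(R).
$$
Each variance on the left is the mover's action-influence times the square of the mover's value. So what one player experiences as luck is the other player's influence, and an uncertain outcome always gives somebody something to learn. This observation concerns a single round. It does not show that the gains accumulate.

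### 3.2 Two Rounds Can Lose to the Base Policy

**Example 3.1.** Fix $\eta\in(0,1)$ and let $\delta=\eta^4/8$. Leaves are denoted by their rewards.

| State | Mover | Base policy |
|---|---|---|
| root | Max | $x$ with probability $\eta$, otherwise $y$ |
| $x$ | Min | $a$ with probability $\eta$, otherwise $0$ |
| $a$ | Max | $0$ or $1$, equally likely |
| $y$ | Min | $z$ with probability $\delta$, otherwise $c$ |
| $c$ | Max | $1$ with probability $\delta$, otherwise $0$ |
| $z$ | Max | $b$ with probability $\eta$, otherwise $1$ |
| $b$ | Min | $0$ or $1$, equally likely |

Apply (1) twice with $h=1$. Let $V$ and $V'$ be the self-play values before and after the first round. The final policy reweights $\pi_0$ by $VV'$ for Max and by $(1-V)(1-V')$ for Min.

We have $V(x)=\eta/2$ and $V'(x)=\eta/(2-\eta)$, while $V(y)\le\eta^4/4$. The trained Max therefore moves to $x$ with probability at least $1-\eta$, and the base Min then wins with probability $1-\eta$.

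Also $V'(c)=1$, while $V(z)$ and $V'(z)$ are below one. The trained Min therefore always moves from $y$ to $z$, where the base Max wins with probability $1-\eta$.

**The twice-trained policy loses to the base policy in each seat with probability at least $(1-\eta)^2$.** Yet each round improved both seats against the preceding policy (Russo, 2026, Corollary 4.5).

## 4. Self-Play as Exact Elo Improvement

### 4.1 The Elo Law

With small steps, the gains add up exactly.

**Theorem 4.1.** Consider any game and times $t>u\ge0$, and let $\bar v=\frac1{t-u}\int_u^t v_w\,dw$.

1. For every trajectory $\tau$,
$$
P_{t,u}(\tau)=P_{u,t}(\tau)\,e^{(t-u)(R(\tau)-\bar v)}.
\tag{3}
$$
2. The margin of $\pi_t$ against $\pi_u$ satisfies $P(X=x)=e^{(t-u)x}P(X=-x)$ for every $x$.
3. In a win–lose game,
$$
\mathrm{Elo}(\pi_t,\pi_u)=\frac{t-u}2,\qquad
\rho(t,u)=\frac{1-e^{-(t-u)\bar v}}{1-e^{-(t-u)}},\qquad
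\rho(u,t)=\frac{e^{(t-u)\bar v}-1}{e^{t-u}-1}.
\tag{4}
$$

Identity (3) says that **swapping seats is itself success conditioning**. Take the games in which the newer checkpoint plays Min, and keep each with probability $e^{-(t-u)(1-R)}$. The retained games are distributed exactly as those in which it plays Max. For a single agent in a random environment, an imitator cannot reproduce the favorable transitions in its training data. Here those transitions are the opponent's moves, and the swap changes them by just the required amount.

Part 2 covers draws and graded scores. In a win–lose game, (3) gives
$$
\alpha\le e^{-(t-u)\bar v},\qquad \beta\le e^{-(t-u)(1-\bar v)},\qquad \min(\alpha,\beta)\le e^{-(t-u)/2}.
\tag{5}
$$
The later checkpoint thus dominates in both seats as long as self-play remains roughly balanced. If $\bar v=1/2$, it wins in either seat with probability exactly $1/(1+e^{-(t-u)/2})$.

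### 4.2 All Possible Tournaments

By (4), the self-play curve determines a full round robin among checkpoints, without any evaluation games. The next result identifies the possible curves.

Call $E\subset\mathbb R$ *alternating* if some $n\ge1$ points cut the line into $n+1$ intervals and $E$ is the union of every other one. Let $\xi$ be a standard logistic random variable.

**Theorem 4.2.** A function $(v_t)_{t\ge0}$ is the self-play curve of some win–lose game and base policy if and only if
$$
v_t=P(t+\xi\in E)\quad\text{for some alternating set }E.
$$
If $E$ has $n$ cut points, the curve is realized by a game of depth $n$ in which the players take turns either winning at once or passing, and a pass on the last turn loses.

One can read the line as a scale of skill, divided into ranges that favor Max or Min. Training moves along it at unit speed. Everything that tournament results reveal about the game and the base policy is contained in $E$.

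### 4.3 The Optimization Problem Solved by Self-Play

For play starting at $s$, let $L^+_\pi$ and $L^-_\pi$ be the products of $\pi/\pi_0$ over Max's moves and Min's moves. Define
$$
J^\pm_{\pi,t}(s)=\mathbb E^s_{0,0}\big[(L_\pi^\pm)^2e^{\mp tR}\big],\qquad Z_t(s)=\exp\int_0^tV_{\pi_w}(s)\,dw .
$$
At $t=0$, $J^\pm$ is one plus the trajectory $\chi^2$ divergence from base play. For $t>0$ it charges more for probability placed on that seat's losses than on its wins.

**Proposition 4.3.** For every policy $\pi$ and state $s$,
$$
\begin{aligned}
\gamma^+_{\pi,t}(s)&:=Z_t(s)\,J^+_{\pi,t}(s)=1+\chi^2\big(P^s_{\pi,\pi_t}\,\|\,P^s_{t,t}\big),\\
\gamma^-_{\pi,t}(s)&:=J^-_{\pi,t}(s)/Z_t(s)=1+\chi^2\big(P^s_{\pi_t,\pi}\,\|\,P^s_{t,t}\big).
\end{aligned}
$$
Hence the two halves of $\pi_t$ are the unique minimizers of $J^+$ and $J^-$ at the root, and the two minimum values multiply to one.

The $\chi^2$ geometry that Russo found for one step therefore describes the whole self-play run.

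## 5. Success Conditioning with Finite Steps

The law is stable under small steps, with a relative error that does not grow during training.

**Proposition 5.1.** In a win–lose game, let $\pi^{(k)}$ be the result of $k$ rounds of (1) with $h\le1/2$. For all $k>j\ge0$,
$$
\left|\frac{\mathrm{Elo}(\pi^{(k)},\pi^{(j)})}{(k-j)h/2}-1\right|\le4Hh .
$$

To remove the dependence on $H$, we make the success label repair earlier errors. Define
$$
W_{\pi,t}(\tau)=e^{tR(\tau)}\,L^-_\pi(\tau)/L^+_\pi(\tau).
$$
This weight uses only the outcome and the probabilities that $\pi$ and $\pi_0$ assign to the moves played. By (3), it is constant when $\pi=\pi_t$.

> **Algorithm 1: Corrected self-play (population).** Set $\hat\pi_0=\pi_0$. For $k=1,2,\dots$:
> 1. Let $\hat\pi_{k-1}$ play itself, and put $W=W_{\hat\pi_{k-1},\,k/25}$.
> 2. Label each game a success for Max with probability proportional to $W$, and for Min with probability proportional to $1/W$.
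> 3. Obtain $\hat\pi_k$ by conditioning each side's moves on its own success.

Equivalently, the two sides minimize imitation losses weighted by $W$ and $1/W$.

**Theorem 5.2.** In every win–lose game, for all $k>j\ge0$,
$$
P(\hat\pi_k\text{ loses both games of a match against }\hat\pi_j)\le1.11\,e^{-(k-j)/50}.
$$
In particular, in one of the two seats $\hat\pi_k$ loses to $\pi_0$ with probability at most $1.06\,e^{-k/100}$.

The proof shows that each round roughly squares the $\chi^2$ error from the flow, whatever the depth of the game. It also gives $\mathbb E[W]\,\mathbb E[1/W]\le1.21$ in every round, so the weights remain concentrated.

## 6. Comparison with a Frozen Opponent

A more direct way to beat $\pi_0$ is to train against it. In each seat separately, apply the iteration of Russo (2026): play against $\pi_0$, keep the wins, imitate them, and repeat. Let $\alpha_k$ and $\beta_k$ be the loss probabilities against $\pi_0$ after $k$ rounds. Let
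$$
\varepsilon_k=\sup\ \min(\alpha_k,\beta_k),
$$
where the supremum is over all win–lose games and base policies.

**Theorem 6.1.** For every $k\ge0$, we have $\varepsilon_k\le1-(k+2)^{-1/(k+1)}$. As $k\to\infty$,
$$
\varepsilon_k=(1+o(1))\,\frac{\log k}{k}.
$$

Ordinary success conditioning therefore cannot stall in both seats, even without any assumption on how often $\pi_0$ plays well.

It can be slow, however. In the extremal example, Max has a bad move that the base opponent rarely punishes, so her action-influence is tiny. In self-play the opponent learns the punishment, and the mistake becomes visible.

The same example gives a lower bound of $(1-o(1))\log t/t$ for any step size, with $t=kh$. Comparing this with (5) shows that the exponential gap is present even when both methods use identical labels.

## 7. Games with Luck

Now allow chance states, with $\sigma(s)=0$ and fixed transition probabilities. This includes finite-horizon Markov decision processes. Chance may slow the growth of the rating, but it cannot reverse the order of two checkpoints.

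**Proposition 7.1.** In a game with chance states, for $t>u$,
$$
\rho(t,u)-\rho(u,t)=\frac{D_{\rm KL}(P_{t,u}\|P_{u,t})+D_{\rm KL}(P_{u,t}\|P_{t,u})}{t-u}.
$$
If the game is win–lose, then $0\le\mathrm{Elo}(\pi_t,\pi_u)\le(t-u)/2$.

Like Russo's action-influence identity, this equates improvement with a divergence. Here the equality holds between any two checkpoints, however far apart.

## 8. Related Literature

### 8.1 Iterated Success Conditioning

Štrupl et al. (2022) proved convergence of the single-agent iteration under the name reward-weighted regression. Brun and Sun (2026) gave rates that depend on the discount factor and the initial policy. The product formula for the iterates in Appendix A.6 appears in their analysis.

In cryptography, one step against a frozen opponent is the random-continuation attack of Haitner and Omri (2014). Its iteration is the recursive attack of Berman et al. (2018), who established a game-independent number of rounds using sequences of dominated measures. Theorem 6.1 gives the sharp rate by another route. The general device of following a convex invariant up a game tree is familiar from coin flipping (Mochon, 2007; Maji et al., 2010).

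### 8.2 Ratings and Learning in Games

Replicator dynamics arise as small-step limits of reinforcement (Börgers and Sarin, 1997), and under imperfect information they can be recurrent (Perolat et al., 2021). The correction $\log W$ resembles the regularized reward of the latter paper. Balduzzi et al. (2019) observed that if the Elo model holds, a fixed weak opponent gives a vanishing learning signal and self-play avoids this. Our results derive a rating law and quantify the advantage. We know of no earlier exact formula for results between checkpoints.

### 8.3 Soft Bellman Equations and Networks

For one agent, the natural gradient flow follows the entropy-regularization path (Müller and Cayci, 2024). The two-player soft Bellman recursion (7) below appears in Grau-Moya et al. (2018). It is also the conductance recursion of a series–parallel network, and Jeffery and Kimmel (2017) used such networks to study game trees. The function theory behind Theorem 4.2 is the classical network synthesis of Foster (1924) and Cauer (1926). Identity (3) has the form of the fluctuation relation of Crooks (1999). The martingale estimate in Appendix A.5 is a standard BMO argument (Kazamaki, 1994).

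## 9. Limitations and Open Directions

All results concern exact updates and unrestricted policies. They do not cover sampling error, function approximation or hidden information.

Definition 2.1 removes a seat advantage that may vary from one pair of checkpoints to another. Near perfect play, almost every match is split 1–1, and the rating is determined by the rare decisive matches. Ratings fitted to raw match scores will then level off, as (4) predicts.

Theorem 5.2 bounds the probability of losing both games, and we have not proved an exact rating law for Algorithm 1. We also do not know whether the uncorrected update has a horizon-free guarantee for some fixed $h<1$. A natural experiment would measure how closely trained networks follow (4).

## A. Proofs

### A.1 Proof of Theorem 4.1

Integrating (2) gives
$$
\pi_t(s'\mid s)=\pi_0(s'\mid s)\left(\frac{Z_t(s')}{Z_t(s)}\right)^{\sigma(s)}.
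\tag{6}
$$
Summing over $s'$ shows that
$$
Z_t(s)^{\sigma(s)}=\sum_{s'}\pi_0(s'\mid s)\,Z_t(s')^{\sigma(s)},\qquad Z_t=e^{tR}\text{ at leaves}.
\tag{7}
$$
So $Z_t$ is an arithmetic mean at Max's states and a harmonic mean at Min's.

Let $D=\log(Z_t/Z_u)$. A move of Max contributes $\pi_t/\pi_u$ to the ratio $P_{t,u}/P_{u,t}$, and a move of Min contributes $\pi_u/\pi_t$. By (6), either contribution equals $e^{D(s')-D(s)}$. The product telescopes:
$$
\frac{P^s_{t,u}(\tau)}{P^s_{u,t}(\tau)}=e^{(t-u)R(\tau)-D(s)}.
\tag{8}
$$
At the root $D=(t-u)\bar v$, which proves part 1.

Applying (3) to two trajectories gives
$$
P_{t,u}(\tau)P_{u,t}(\tau')=e^{(t-u)(R(\tau)-R(\tau'))}\,P_{t,u}(\tau')P_{u,t}(\tau).
$$
Summing over pairs with $R(\tau)-R(\tau')=x$ proves part 2. The case $x=1$ gives the rating difference.

Finally, summing (3) over wins and over losses gives
$$
\rho(t,u)=\rho(u,t)\,e^{(t-u)(1-\bar v)},\qquad 1-\rho(t,u)=\big(1-\rho(u,t)\big)e^{-(t-u)\bar v}.
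$$
Solving these two linear equations yields (4). They also imply (5). ∎

### A.2 Proof of Theorem 4.2

Put $\lambda=e^t$. By (7), each $Z_t(s)$ is a rational function of $\lambda$. If $Z$ is the function at the root, then $v_t=\lambda Z'(\lambda)/Z(\lambda)$.

Let $\mathcal C$ be the class of real rational functions $Z$ such that:

- $Z$ is finite and positive on $(0,\infty)$, with $Z(1)=1$;
- for $\operatorname{Im}\lambda>0$, $Z(\lambda)$ is finite and nonzero, with $0\le\arg Z(\lambda)\le\arg\lambda$.

The class contains the leaf functions $1$ and $\lambda$. It is closed under weighted means, since the sector above is convex and excludes zero. It is closed under $Z\mapsto\lambda/Z$, and hence under harmonic means. So every root function lies in $\mathcal C$.

**Product form.** We claim that $Z\in\mathcal C$ exactly when
$$
Z(\lambda)=\lambda^{m_0}\prod_{i=1}^n\left(\frac{\lambda+y_i}{1+y_i}\right)^{m_i-m_{i-1}}
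\tag{9}
$$
for some $0<y_1<\dots<y_n$ and an alternating sequence $m_0,\dots,m_n\in\{0,1\}$.

If $Z\in\mathcal C$, its zeros and poles lie in $(-\infty,0]$. So (9) holds with some integers $m_i\ne m_{i-1}$. Set $y_0=0$, $y_{n+1}=\infty$, $\theta_i=\arg(\lambda+y_i)$ and $\theta_{n+1}=0$. The function
$$
\Theta(\lambda)=\sum_{i=0}^n m_i(\theta_i-\theta_{i+1})
$$
is a continuous argument of $Z$ on the upper half-plane and tends to zero as $\lambda\to1$. It must therefore be the argument lying in $[0,\arg\lambda]$. As $\lambda\to-y$ with $y_i<y<y_{i+1}$, it tends to $\pi m_i$. Hence $m_i\in\{0,1\}$.

Conversely, the $\theta_i$ are decreasing, so $m_i\in\{0,1\}$ implies $0\le\Theta\le\theta_0$. This proves the claim.

Differentiating (9) gives
$$
v_t=m_0+\sum_{i=1}^n(m_i-m_{i-1})\frac{e^t}{e^t+y_i}=P(t+\xi\in E),
$$
where $E$ is the union of the intervals $(\log y_i,\log y_{i+1})$ with $m_i=1$. Since $0<v_0<1$, we have $n\ge1$.

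**Realization.** Given $E$, define $Z$ by (9). We construct a game with root function $Z$ by induction on $n$. For $n=0$, use a leaf.

Suppose $n\ge1$ and $m_n=1$. Then $Z/\lambda$ tends to some $b>0$ at infinity and has only simple poles. Its imaginary part is nonpositive on the upper half-plane, so its residues are positive. Thus
$$
Z(\lambda)=b\lambda+a+\sum_{i:\,m_i<m_{i-1}}c_i\frac{\lambda}{\lambda+y_i},\qquad a\ge0,\quad c_i>0.
$$
Since $Z(1)=1$ and $Z\ne\lambda$, we have $b<1$. The function $Z_1=(Z-b\lambda)/(1-b)$ lies in $\mathcal C$, because each of its terms takes values in the required sector.

The function $Z_1$ has the same poles and the same $m_0$ as $Z$, but is bounded at infinity. By (9), it has one fewer negative zero, so it has $n-1$ cut points and final exponent $0$. Let Max win at once with probability $b$, and otherwise pass to the game for $Z_1$. By (7), the root function is $Z$.

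If $m_n=0$, apply the same decomposition to $\lambda/Z$. This gives $1/Z=b+(1-b)/Z_1$, where $Z_1\in\mathcal C$ has $n-1$ cut points and final exponent $1$. Let Min win at once with probability $b$ and otherwise pass.

The final exponent flips at each stage, so the movers alternate and the last pass loses. ∎

### A.3 Proof of Proposition 4.3

Equation (8) with $u=0$ reads $L^+_{\pi_t}/L^-_{\pi_t}=e^{tR}/Z_t(s)$. Also $P^s_{t,t}=P^s_{0,0}L^+_{\pi_t}L^-_{\pi_t}$. Together these give
$$
Z_t(s)\,e^{-tR}P^s_{0,0}=\frac{P^s_{t,t}}{(L^+_{\pi_t})^2},\qquad
\frac{e^{tR}P^s_{0,0}}{Z_t(s)}=\frac{P^s_{t,t}}{(L^-_{\pi_t})^2}.
$$
Multiply the first equation by $(L_\pi^+)^2$ and sum over trajectories. Since $L^+_\pi/L^+_{\pi_t}=P^s_{\pi,\pi_t}/P^s_{t,t}$, the right side becomes $1+\chi^2(P^s_{\pi,\pi_t}\|P^s_{t,t})$. The second identity follows in the same way. ∎

### A.4 Proof of Proposition 5.1

On $[0,1]$, the functions $\log(1-h+hv)$ and $-\log(1-hv)$ have derivatives in $[h,h+2h^2]$. Write $V_l$ for the self-play value of $\pi^{(l)}$. Then (1) gives
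$$
\left|\sigma(s)\log\frac{\pi^{(l+1)}(s'\mid s)}{\pi^{(l)}(s'\mid s)}-h\big(V_l(s')-V_l(s)\big)\right|\le2h^2 .
$$
Sum over $j\le l<k$ and along $\tau$. For a constant $C$ independent of $\tau$,
$$
\left|\log\frac{P_{\pi^{(k)},\pi^{(j)}}(\tau)}{P_{\pi^{(j)},\pi^{(k)}}(\tau)}-(k-j)hR(\tau)+C\right|\le2H(k-j)h^2 .
$$
Pairing a win with a loss as in A.1 cancels $C$. Hence $\log[P(X=1)/P(X=-1)]$ is within $4H(k-j)h^2$ of $(k-j)h$. ∎

### A.5 Proof of Theorem 5.2

**Lemma A.1.** Let $q$ be a fully mixed policy with $\gamma^\pm_{q,t}\le1+\delta$ at all states. Suppose $\kappa:=\delta^2(1+\delta)^2<1/4$. Let $q'$ result from one round of Algorithm 1 with self-play policy $q$ and weight $W_{q,t}$. Then $\gamma^\pm_{q',t}\le1/(1-4\kappa)$ at all states.

*Proof.* We treat Max; the argument for Min is symmetric. Write $p=\pi_t$ and $\gamma=\gamma^-_{q,t}$.

*Step 1: the update.* We have $P_{q,q}W_{q,t}=P_{0,0}(L_q^-)^2e^{tR}$, and a move of Max does not enter $L_q^-$. So at a state $s$ of Max,
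$$
q'(s'\mid s)\ \propto\ \pi_0(s'\mid s)\,J^-_{q,t}(s')\ \propto\ p(s'\mid s)\,\gamma(s'),
$$
by Proposition 4.3 and (6).

Let $c(s)=\chi^2(q'(\cdot\mid s)\|p(\cdot\mid s))$ at Max's states and $c(s)=0$ elsewhere. Below, $\mathbb E_p$ and $\operatorname{Var}_p$ refer to $s'\sim p(\cdot\mid s)$. Since $1\le\gamma\le1+\delta$,
$$
c(s)\le\operatorname{Var}_p[\gamma(s')]\le(1+\delta)^4\operatorname{Var}_p[1/\gamma(s')].
\tag{10}
$$

*Step 2: the local errors have a small sum.* At every state, $\gamma(s)=\mathbb E_p[r^2\gamma(s')]$, where $r=q/p$ at Min's states and $r=1$ at Max's. Since $\mathbb E_p r=1$, Cauchy–Schwarz gives $1/\gamma(s)\le\mathbb E_p[1/\gamma(s')]$.

Hence $Y=1/\gamma-1/(1+\delta)$ is a submartingale under $P_{p,p}$, with values in $[0,\delta/(1+\delta)]$. As $Y\ge0$,
$$
\operatorname{Var}_p[Y(s')]\le\mathbb E_p[Y(s')^2]-Y(s)^2 .
$$
Summing along a trajectory and using (10), we obtain
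$$
\mathbb E^s_{p,p}\sum_{i<T}c(S_i)\le(1+\delta)^4\frac{\delta^2}{(1+\delta)^2}=\kappa\quad\text{for every }s.
\tag{11}
$$

*Step 3: the trajectory error.* Work under $P^s_{p,p}$. Let $\Lambda_i$ be the product of $q'/p$ over Max's moves made before reaching $S_i$. This is a martingale with $\Lambda_1=1$, and
$$
\gamma^+_{q',t}(s)=\mathbb E\Lambda_T^2=1+\mathbb E\sum_{i<T}\Lambda_i^2\,c(S_i).
$$
Put $B_0=0$ and $B_i=\max_{l\le i}\Lambda_l^2$. Then
$$
\mathbb E\sum_{i<T}\Lambda_i^2c(S_i)
\le\mathbb E\sum_{l<T}(B_l-B_{l-1})\sum_{l\le i<T}c(S_i)
\le\kappa\,\mathbb EB_T\le4\kappa\,\mathbb E\Lambda_T^2 .
$$
The second inequality conditions on $S_l$ and uses (11). The third is Doob's $L^2$ inequality. All terms are finite, so rearranging proves the lemma. ∎

**Tracking the flow.** We claim that
$$
\gamma^\pm_{\hat\pi_k,\,k/25}\le1.051\quad\text{at all states, for all }k.
\tag{12}
$$
For $k=0$ both quantities equal one.

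Since $R\in[0,1]$, increasing $t$ by $1/25$ multiplies each of $Z_t$ and $J^-_{q,t}$ by a factor in $[1,e^{1/25}]$, and does not increase $J^+_{q,t}$. So it multiplies $\gamma^\pm_{q,t}$ by at most $e^{1/25}$. If (12) holds at $k-1$, then
$$
\gamma^\pm_{\hat\pi_{k-1},\,k/25}\le1.051\,e^{1/25}<1.1 .
$$
Lemma A.1 applies with $\delta=0.1$ and $\kappa=0.0121$. It gives the bound $1/(1-0.0484)<1.051$, proving (12).

The displayed bound also gives $\mathbb E[W]\,\mathbb E[1/W]=J^-J^+=\gamma^-\gamma^+\le1.21$ in round $k$.

**The match.** Put $u=j/25$, $t=k/25$, and $z=Z_t/Z_u$ at the root. Let
$$
M=P_{\hat\pi_k,\pi_u}/P_{u,u},\qquad N=P_{\pi_u,\hat\pi_j}/P_{u,u},
$$
so that $P_{\hat\pi_k,\hat\pi_j}=MN\,P_{u,u}$. By (12), $\mathbb E_{u,u}N^2\le1.051$.

The flow started from $\pi_u$ reaches $\pi_t$ after time $t-u$. Proposition 4.3 with base policy $\pi_u$ therefore gives
$$
z\,\mathbb E_{u,u}\big[M^2e^{-(t-u)R}\big]=1+\chi^2(P_{\hat\pi_k,\pi_t}\|P_{t,t})\le1.051 .
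$$
By Cauchy–Schwarz,
$$
\alpha=\mathbb E_{u,u}\big[MN\,\mathbf 1\{R=0\}\big]\le1.051\,z^{-1/2}.
$$
In the other seat, use the second identity of Proposition 4.3 together with $\mathbf 1\{R=1\}\le e^{-(t-u)}e^{(t-u)R}$. This gives
$$
\beta\le1.051\,z^{1/2}e^{-(t-u)/2}.
$$
Hence $\alpha\beta\le1.051^2e^{-(k-j)/50}$. Both claims follow, since $\min(\alpha,\beta)\le\sqrt{\alpha\beta}$. ∎

### A.6 Proof of Theorem 6.1

**Upper bound.** Let $n=k+1$. Let $V_j(s)$ be the probability that Max, after $j$ rounds, beats $\pi_0$ from $s$. If $V_0(s)=0$, all leaves below $s$ are losses and we may treat $s$ as a failed terminal state. Russo (2026, Corollary 4.5) shows that success conditioning does not lower the value of any state. So $V_j(s)$ is nondecreasing in $j$, and
$$
G(s):=\Big(\prod_{j=0}^{k}V_j(s)\Big)^{1/n}\le V_k(s).
$$

At a state of Max with $G(s)>0$, the policy after $n$ rounds is $\pi_0(s'\mid s)G(s')^n/G(s)^n$, and it sums to one. At a state of Min, each $V_j(s)$ is the $\pi_0$-average of $V_j(s')$, so Hölder's inequality applies. We obtain
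$$
G(s)^n=\mathbb E_{\pi_0}[G(s')^n]\ \text{ at Max's states},\qquad
G(s)\ge\mathbb E_{\pi_0}[G(s')]\ \text{ at Min's states}.
\tag{13}
$$
The first relation also holds when $G(s)=0$. Define $F$ in the same way from Min's win probabilities. It satisfies (13) with the seats exchanged.

Put $g=(n+1)^{-1/n}$ and $c=n/((n+1)g)$, and define
$$
\phi(x)=\begin{cases}(1-cx^{1/n})^{1/n},&0\le x\le g^n,\\ (1-x)/c,&g^n\le x\le1.\end{cases}
$$
This function is continuous and decreasing, with $\phi(0)=1$, $\phi(g^n)=g$ and $\phi(1)=0$.

It is also convex. On the first piece, with $y=x^{1/n}$,
$$
-\phi'(x)=\frac c{n^2}\big[y(1-cy)^{1/n}\big]^{1-n}.
$$
The bracket increases on $[0,g]$, because $y^n(1-cy)$ is maximized at $y=n/((n+1)c)=g$. So $-\phi'$ is nonincreasing there. At $y=g$ it equals $cg^{2-2n}/n^2=1/c$, which matches the second piece.

Consider the region
$$
\mathcal K=\{(G,F)\in[0,1]^2:\ F\ge\phi(G^n)\}.
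$$
Its lower boundary consists of the arc $F^n+cG=1$ for $G\le g$ and the arc $G^n+cF=1$ for $F\le g$. Hence $\mathcal K$ is symmetric under exchanging the coordinates.

We show by backward induction that $(G(s),F(s))\in\mathcal K$ for every $s$. At leaves the pair is $(1,0)$ or $(0,1)$. At a state of Max, (13) and Jensen's inequality give
$$
F(s)\ge\mathbb E_{\pi_0}[F(s')]\ge\mathbb E_{\pi_0}\big[\phi(G(s')^n)\big]\ge\phi(G(s)^n).
$$
States of Min follow by symmetry.

If $G<g$ at the root, then $F\ge\phi(G^n)>g$. So $\max(G,F)\ge g$, and
$$
\min(\alpha_k,\beta_k)\le1-(k+2)^{-1/(k+1)}\le\frac{\log(k+2)}{k+1}.
$$

**Lower bound.** Consider a game of depth two. Under $\pi_0$, Max wins at once with probability $\varepsilon$ and otherwise passes. After a pass, Min chooses a winning move with probability $\varepsilon$ and a losing move otherwise.

Every policy for Min loses to $\pi_0$ with probability at least $\varepsilon$, so $\beta_k\ge\varepsilon$. For Max, each round multiplies the odds of passing by $1-\varepsilon$. Hence
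$$
\alpha_k=\varepsilon\,\frac{(1-\varepsilon)^{k+1}}{\varepsilon+(1-\varepsilon)^{k+1}}.
$$
Take $\varepsilon=(\log k-2\log\log k)/k$. Then $(1-\varepsilon)^{k+1}\sim(\log k)^2/k$, whose ratio to $\varepsilon$ tends to infinity. So $\min(\alpha_k,\beta_k)=(1-o(1))\log k/k$.

With step size $h$, each round multiplies the odds by $1-h\varepsilon\ge(1-\varepsilon)^h$. The same lower bound therefore holds with $kh$ in place of $k$. ∎

### A.7 Proof of Proposition 7.1

Equation (6) still holds at the players' states. Let $\Delta=t-u$ and $D=\log(Z_t/Z_u)$. At a chance state, $D(s)$ is the expectation of $D(s')$, because the same is true of every $V_{\pi_w}$. The telescoping argument of A.1 now gives
$$
\log\frac{P_{t,u}(\tau)}{P_{u,t}(\tau)}=\Delta\big(R(\tau)-\bar v\big)-\sum_{i:\,\sigma(S_i)=0}\big(D(S_{i+1})-D(S_i)\big).
$$
The last sum has mean zero under every pair of policies. Therefore
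$$
D_{\rm KL}(P_{t,u}\|P_{u,t})=\Delta\big(\rho(t,u)-\bar v\big),\qquad
D_{\rm KL}(P_{u,t}\|P_{t,u})=\Delta\big(\bar v-\rho(u,t)\big).
$$
Adding these proves the identity. In a win–lose game, $P(X=1)-P(X=-1)=\rho(t,u)-\rho(u,t)\ge0$, so the rating difference is nonnegative.

For the upper bound, consider $e^{D(S_i)}$ under $P_{u,t}$. Its conditional mean is unchanged at the players' states by (6), and does not decrease at chance states by Jensen's inequality. So $\mathbb E_{u,t}e^{\Delta R}\ge e^{\Delta\bar v}$. Likewise $\mathbb E_{t,u}e^{-\Delta R}\ge e^{-\Delta\bar v}$.

Multiplying gives $\mathbb Ee^{-\Delta X}\ge1$. For $X\in\{-1,0,1\}$, this rearranges to $P(X=1)\le e^{\Delta}P(X=-1)$. ∎
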